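# Square roots of the forcing: Recovering manufactured Navier–Stokes solutions without a solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Environments for PDE agents manufacture a problem from a private reference solution and score programs against that reference. The GAV environment of Li and Mou draws its references from a learned model and perturbs them to discourage overfitting. We ask whether the reference can still be read from the forcing at a single place or a single time. For the planar Navier–Stokes equations, both are possible. Our main tool is an explicit local formula that recovers a nondegenerate incompressible field $u$, up to sign, from four derivatives of $(u\cdot\nabla)u$. A nondegenerate reference that is polynomial in time is therefore determined at each point by the problem data near that point, whatever its spatial representation. For periodic references of bandwidth $N$, a Gaussian perturbation of the highest modes exposes *every* base flow. One snapshot of the forcing, accurate to $O(\log^2N)$ bits, then yields the velocity up to sign in polynomial time with high probability. In exact arithmetic, recovery from one snapshot also survives the addition of an arbitrary pressure.

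## 1 Introduction

The method of manufactured solutions chooses a solution first and computes the forcing that produces it (Salari and Knupp, 2000). It was designed to test programs already known to be discretizations of the equation. Programs written by agents come with no such guarantee. Linghu and Wang (2026) found that, on a benchmark built mostly from closed-form solutions, about one passing program in ten returned the exact solution without solving the equation.

The Generator–Agent–Verifier (GAV) environment of Li and Mou (2026) appears much better protected, for three reasons:

- **Random references:** Each reference is sampled from a learned model, and programs access the forcing through numerical queries.
- **Nonlocal dynamics:** The Navier–Stokes velocity at a point normally depends on the forcing throughout the domain and at all earlier times.
- **Perturbation:** Gaussian coefficients can be added in a shell of frequencies just beyond those of the learned model.

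One of their case studies nevertheless shows that structure reaches the forcing. The references have degree 12 in time, and an agent noticed that the forcing has degree 24. It used this fact to save queries. But the upper twelve coefficients can only come from the quadratic term of the equation. This suggests our question: *can a program obtain the velocity by taking a square root of the forcing?*

Our contributions are as follows:

- We give an explicit local square root of the convective acceleration and compute exactly where it degenerates (Theorem 1). It recovers time-polynomial references point by point, without the geometry or boundary data (Theorem 2).
- We prove that a shell perturbation makes every band-limited base flow stably recoverable from one noisy snapshot, for arbitrary time dependence (Theorem 3).
- We show that the out-of-band part of the curl of the forcing already determines the flow when one row of its Fourier coefficients is generic (Theorem 4).

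## 2 Problem setup

**Inputs.** A manufactured problem is built from a smooth velocity $u=\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi)$ and a pressure $p$. Its forcing is
$$
f=\partial_tu+A[u]+\nabla p-\nu\Delta u,\qquad A[u]=(u\cdot\nabla)u. \tag{1}
$$
We consider two families of references.

1. **Polynomial in time.** Both $u=\sum_{j=0}^m t^ju^{(j)}(x)$ and $p$ have degree at most $m\ge1$ in $t$. Their spatial dependence is arbitrary. The program sees the problem data near one point.
2. **Band-limited in space.** At each time, $\psi$ and $p$ belong to the space $V_N$ of real, mean-zero trigonometric polynomials on $(\mathbb R/2\pi\mathbb Z)^2$ with frequencies $|k|_\infty\le N$. Their time dependence is arbitrary. The program sees $f$ at one time.

**Output.** The program must return the velocity at that point or at that time. In the second family, recovery up to sign is the best possible, since $A[-u]=A[u]$ and $\partial_tu$ can absorb the change in the viscous term.

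We count arithmetic operations, comparisons and evaluations of elementary functions. We write $a\times b=a_1b_2-a_2b_1$, $(\nabla u)_{ij}=\partial_ju_i$, and $\|\psi\|=\max_k|\widehat\psi_k|$.

## 3 Recovering the reference from the forcing

We first invert $u\mapsto A[u]$ locally (Section 3.1). We then isolate $A[u]$ from the linear terms in (1), using large times (Section 3.2) or complex positions (Section 3.3). Section 3.4 removes the restriction on the pressure.

### 3.1 A local square root

For a vector $v$, let $\operatorname{sq}(v)=(v_1^2,v_1v_2,v_2^2)$. Given any vector field $A$, set
$$
\mu=\tfrac12\operatorname{div}A,\qquad H=\nabla A,\qquad D=A\cdot\nabla,\qquad r=HA\times A.
$$
Define a three-component field $q$ by requiring, for every vector $v$,
$$
q\cdot\operatorname{sq}(v)=(v\cdot\nabla\mu)(v\times A)-\mu\,(v\times Hv). \tag{2}
$$
Let $\mathsf Q[A]$ be the $3\times3$ matrix with rows $q$, $(D+2\mu)q$ and $(D+2\mu)^2q$, and let $\mathsf r[A]=(r,Dr,D^2r)^\top$. Their entries are fixed polynomials in the derivatives of $A$ of order at most four.

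For $u=\nabla^\perp\psi$, take $A=A[u]$ and define
$$
g=(\partial_{11}\psi,\partial_{12}\psi,\partial_{22}\psi),\qquad W[u]=\det(g,Dg,D^2g).
$$

**Theorem 1.** *Let $u$ be a smooth divergence-free field on an open subset of $\mathbb R^2$, with real or complex values, and let $A=A[u]$. Then*
$$
\mathsf Q[A]\operatorname{sq}(u)=\mathsf r[A],\qquad \det\mathsf Q[A]=-W[u]^2. \tag{3}
$$
*The quantity $W[u](x)$ is a nonzero homogeneous polynomial of degree nine in the derivatives of $\psi$ at $x$ of order at most four. Near any point where it does not vanish, $\pm u$ are the only smooth divergence-free fields with convective acceleration $A$.*

See Appendix A.1 for the proof.

Some nondegeneracy is necessary. The streamfunctions $\lambda a(x_1)+\lambda^{-1}b(x_2)$ give the same $A$ for every $\lambda\ne0$. Rotating all velocity vectors of a potential flow through a fixed angle also preserves $A$. In both examples $g$ stays in a plane, so $W=0$.

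### 3.2 Recovery at one point

As $t\to\infty$, the convective term of a time-polynomial reference has order $t^{2m}$, while the linear terms have order $t^m$. Applying (3) to $f$ itself therefore recovers every coefficient of $u$ except the constant one, which is the initial condition.

**Theorem 2.** *Let $u$ and $p$ have degree at most $m$ in time, and suppose $W[u^{(m)}](x)\ne0$. The spatial derivatives of $f$ at $x$ of order at most four, taken at $2m+1$ distinct times, determine the polynomial $u(t,x)-u(0,x)$ up to one sign in $O(m^2)$ operations.*

*If also $\operatorname{curl}u^{(1)}(x)\ne0$, this sign is determined by $\nu$ and the restrictions of $f$ and $u(0,\cdot)$ to any neighborhood of $x$.*

See Appendix A.2 for the proof.

The program does not need to know the spatial basis. Boundary masks, obstacles, and smooth neural representations of the $u^{(j)}$ change neither the formula nor its cost.

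### 3.3 Stable recovery at one time

A designer could respond by abandoning polynomial time dependence and rounding the forcing. We study this response in a periodic model of GAV's perturbation step.

**Assumption 1.** At the observed time, $\psi=\psi^0+\sigma\xi$, where $0<\sigma\le1$ and, for some integer $1\le w\le N$:

(i) The base flow $\psi^0\in V_{N-w}$ is fixed and satisfies $\|\psi^0\|\le1$.

(ii) The perturbation is $\xi=\sum_{N-w<|k|_\infty\le N}\xi_ke^{ik\cdot x}$. The $\xi_k$ are standard complex Gaussians, independent apart from $\xi_{-k}=\overline{\xi_k}$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Consider a band-limited reference satisfying Assumption 1. For $\delta,\varepsilon\in(0,1)$, set*
$$
\Lambda=\frac{N}{\sigma\delta},\qquad M=\min\left\{w,\left\lfloor\frac{cN}{\log(N/\delta)}\right\rfloor\right\},
$$
*and suppose $M\ge C$. There is an algorithm that receives $(N,w,\sigma,\delta,\varepsilon)$ and the values of $f$ at the observed time on the uniform $(4N+1)\times(4N+1)$ grid, each with error at most $\varepsilon$. It uses at most $\Lambda^C$ operations. With probability at least $1-\delta$ over $\xi$, for every choice of the errors, its output $\widetilde\psi$ satisfies*
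$$
\min_{\pm}\|\widetilde\psi\pm\psi\|\le\Lambda^C\varepsilon^{M/(2N)}. \tag{4}
$$

See Appendix A.3 for the proof.

Suppose $w\ge N/\log N$ and that $\sigma$ and $\delta$ are inverse polynomials in $N$. Then any inverse-polynomial accuracy needs only $\log(1/\varepsilon)=O(\log^2N)$. The algorithm uses neither the viscosity nor the initial condition.

Assumption 1(i) imposes no genericity on the base flow, so the theorem applies conditionally on a sample from any generator. The shear example in Section 3.1 shows that no such statement holds for $\sigma=0$. The perturbation is what makes the guarantee universal.

### 3.4 Arbitrary pressure

Theorems 2 and 3 use a pressure of the same degree or bandwidth as the velocity. Adding an arbitrary gradient to $f$ leaves the velocity unchanged and reduces the useful data to $\operatorname{curl}f$. At frequencies $|n|_\infty>N$, this still equals $\operatorname{curl}A[u]$.

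**Theorem 4.** *Let $N\ge2$ and $\psi\in V_N$. Suppose the $2N+1$ numbers $\widehat\psi_{(N,s)}$, $|s|\le N$, are algebraically independent over $\mathbb Q$. Then the Fourier coefficients of $\operatorname{curl}A[\nabla^\perp\psi]$ with $|n|_\infty>N$ determine $\psi$ up to sign among all elements of $V_N$. The pair $\pm\psi$ can be computed from them in $N^{O(1)}$ operations.*

See Appendix A.4 for the proof.

Under Assumption 1, the hypothesis holds almost surely for every base flow, even when $w=1$.

## 4 Implications for GAV

**Reference families.** GAV's Navier–Stokes streamfunctions combine spatial cosines, an optional boundary mask, and Chebyshev polynomials of degree 12 in time. The pressure has the same degree or is zero. Guided sampling, the perturbation step and the interpolated test set all preserve this degree (Li and Mou, 2026, Appendices B and D.1). Thus all these problems belong to the first family of Section 2, with $m=12$.

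**Nondegeneracy.** The two conditions in Theorem 2 say that certain polynomials in the coefficients do not vanish. These polynomials are nonzero wherever the mask is smooth and positive and the two lowest cosines form local coordinates. At such points the basis realizes arbitrary derivatives through order four.

If the coefficients have a density on an affine subspace, as in a flow model on principal components, the conditions hold almost surely once they hold at one point of that subspace. We have not checked this for the trained Generators.

**Guided generation.** Suppose the conditions hold almost surely at the evaluation points. The program of Theorem 2 then has zero loss under the learned law $\widehat P$, and hence under every law at finite KL divergence from $\widehat P$. GAV's worst-case objective is zero for every radius. Yet this program cannot handle any time-independent forcing, for which its linear system is identically zero.

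**An unconditional shortcut.** The cosine basis has a further weakness that needs no nondegeneracy. Where the mask equals one, $\operatorname{curl}f$ is a trigonometric polynomial and is determined by its values on any open patch. If $\psi$ is a cosine–cosine sum with coefficients $a_k(t)$, then $\operatorname{curl}A[u]$ is a sine–sine sum. The cosine–cosine coefficients of $\operatorname{curl}f$ are therefore $\lambda_k(\dot a_k+\nu\lambda_ka_k)$, where $\lambda_k$ is the eigenvalue of $-\Delta$.

The velocity in this region thus follows from the initial data by scalar linear ODEs. Adding sines to the basis removes this shortcut, but not those of Section 3.

## 5 Related work

**Shortcuts in manufactured problems.** The closest work is Linghu and Wang (2026), who document agents recovering closed-form solutions from task statements. They recommend references that the task does not reveal, and reruns on changed data. Our reconstructions apply to random references of growing dimension. They also remain correct under generic changes within the reference family, so such reruns need not detect them.

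Sontag (2002) shows that $2r+1$ generic experiments separate all distinguishable parameters of an analytic model with $r$ parameters. That result does not decide whether one point or one time distinguishes references, and it gives no efficient or stable procedure.

**Finite-mode flows.** Elgindi, Hu and Šverák (2017) prove that planar Euler solutions with finitely many Fourier modes are steady, with support on a line or a circle. Kishimoto and Yoneda (2022) treat three dimensions. These works analyze flows whose out-of-band interactions vanish. Theorem 4 inverts those interactions when they do not. We borrow their strategy of working inward from the boundary of the Fourier support.

**Quadratic inverse problems.** Treating $u\otimes u$ as a linear unknown is the lifting idea of phase retrieval (Candès, Strohmer and Voroninski, 2013). Extracting a polynomial square root by expansion at infinity is classical. In Theorem 3, the shell plays the role of a holographic reference wave (Gabor, 1948), although it is itself unknown. The guarantee is a smoothed analysis in the sense of Spielman and Teng (2004). We know of no earlier version of identity (3).

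## 6 Discussion

A manufactured Navier–Stokes problem can be much easier than the initial-boundary value problem it represents. An exact spectral reference requires a forcing that contains the part of the quadratic term lying outside the representation. That part generically determines the reference. Tests meant to detect such programs must therefore leave the representation, and resampling or enlarging it is not enough.

Theorems 2 and 4 and the shortcuts in Section 4 assume exact data. The constants in Theorem 3 are large, and we make no claim about double precision at GAV's bandwidth $N=20$. Nor do we suggest that the programs reported by Li and Mou use these shortcuts; they are described as numerical solvers.

We leave open whether $O(\log N)$ bits suffice in Theorem 3, whether Theorem 4 has a comparably stable version, and whether (3) has an analogue in three dimensions.

## AI use statement

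This paper, including its proofs, was written by an AI model. No numerical experiments were run.

## References

- E. J. Candès, T. Strohmer, and V. Voroninski. PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming. *Comm. Pure Appl. Math.*, 66:1241–1274, 2013.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248, 2001.
- T. Elgindi, W. Hu, and V. Šverák. On 2d incompressible Euler equations with partial damping. *Comm. Math. Phys.*, 355, 2017. arXiv:1511.02530.
- D. Gabor. A new microscopic principle. *Nature*, 161:777–778, 1948.
- N. Kishimoto and T. Yoneda. Characterization of three-dimensional Euler flows supported on finitely many Fourier modes. *J. Math. Fluid Mech.*, 24, 2022. arXiv:2110.08039.
- M. Li and W. Mou. GAV: A scientific experimentation environment for PDE agents. arXiv preprint, 2026.
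- J. Linghu and Y. Wang. Unmasking shortcut solutions of coding agents on partial differential equations. arXiv:2611.12308, 2026.
- K. Salari and P. Knupp. Code verification by the method of manufactured solutions. Technical Report SAND2000-1444, Sandia National Laboratories, 2000.
- E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 12:553–583, 2002.
- D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 51:385–463, 2004.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

## A Proofs

### A.1 Proof of Theorem 1

Write $G=\nabla u$ and $\partial_v=v\cdot\nabla$, and let a dot denote $D$. Since $\operatorname{tr}G=0$, we have $\operatorname{div}A=\operatorname{tr}G^2$, and Cayley–Hamilton gives $G^2=\mu I$. As $A=Gu$,
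$$
\dot u=GA=\mu u. \tag{5}
$$
Equality of mixed partial derivatives gives $(\partial_vG)z=(\partial_zG)v$ for all vectors $v,z$. In particular, $H=\partial_uG+\mu I$.

We first express $q$ through $G$. Differentiating $\mu u=GA$ in a direction $v$ gives
$$
(\partial_v\mu)u+\mu Gv=\dot Gv+GHv.
$$
Multiplying by $G$ yields $(\partial_v\mu)A+\mu^2v=G\dot Gv+\mu Hv$. Taking the cross product with $v$ and using (2), we obtain
$$
q\cdot\operatorname{sq}(v)=v\times G\dot Gv. \tag{6}
$$
A traceless matrix satisfies $a\times Gb=b\times Ga$. Moreover, $\dot Gu=(\partial_uG)A=HA-\mu A$. Hence
$$
q\cdot\operatorname{sq}(u)=\dot Gu\times A=HA\times A=r.
$$
By (5), $D\operatorname{sq}(u)=2\mu\operatorname{sq}(u)$. Applying $D$ once and twice to the preceding identity proves the first claim in (3).

We next compute the determinant. Row operations give $\det\mathsf Q=\det(q,\dot q,\ddot q)$. Let $n=g\wedge\dot g$, where $\wedge$ is the three-dimensional vector product. Substituting
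$$
G=\begin{pmatrix}g_2&g_3\\-g_1&-g_2\end{pmatrix}
$$
in (6) gives $q=(-n_3,n_2,-n_1)$. This constant linear map of $n$ has determinant $-1$. We also have
$$
\dot n=g\wedge\ddot g,\qquad n\wedge\dot n=Wg,\qquad \ddot n=\dot g\wedge\ddot g+g\wedge D^3g.
$$
Thus $\det(n,\dot n,\ddot n)=Wg\cdot\ddot n=W^2$, which proves the second claim in (3).

The vectors $g,\dot g,\ddot g$ are homogeneous of degrees $1,3,5$ in the derivatives of $\psi$ of order at most four. For
$$
\psi=x_2+x_1x_2+x_1^3/6+x_1^2x_2^2/4,
$$
we have $A(0)=(1,0)$, and these vectors equal $(0,1,0)$, $(1,0,0)$ and $(*,0,1)$ at the origin. Hence $W[u](0)=-1$, so the polynomial is nonzero.

Finally, $W\ne0$ forces $A\ne0$ and therefore $u\ne0$. By (3), any competitor $v$ satisfies $\operatorname{sq}(v)=\operatorname{sq}(u)$ nearby. Thus $v=\pm u$ pointwise, and continuity makes the sign locally constant. ∎

### A.2 Proof of Theorem 2

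The forcing has the form $f=\sum_{j=0}^{2m}t^jf^{(j)}$. Interpolation in time gives the required derivatives of each $f^{(j)}$ at $x$. Define
$$
U(s)=\sum_{j=0}^ms^ju^{(m-j)},\qquad F(s)=\sum_{j=0}^{m-1}s^jf^{(2m-j)}.
$$
The linear terms in (1) have degree at most $m$, so $F\equiv A[U]\pmod{s^m}$. Theorem 1 holds for every $s$, and the entries of $\mathsf Q$ and $\mathsf r$ are polynomials in spatial derivatives. Therefore
$$
\mathsf Q[F]\operatorname{sq}(U)\equiv\mathsf r[F]\pmod{s^m}.
$$
At $x$, the determinant has constant term $-W[u^{(m)}](x)^2\ne0$. We can thus solve for $\operatorname{sq}(U(s,x))$ in $\mathbb R[s]/(s^m)$.

Some component $U_i(s,x)$ has a nonzero constant term. Its square has exactly two square roots in this ring, and the other component equals $U_1U_2/U_i$. This gives $u^{(m)}(x),\ldots,u^{(1)}(x)$ up to a common sign. We have used a bounded number of interpolations and power-series operations, each costing $O(m^2)$.

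Applying the procedure at nearby points, with a continuous choice of root, gives $\operatorname{curl}u^{(1)}(x)$ up to the same sign. Equation (1) at $t=0$ gives its true value:
$$
\operatorname{curl}u^{(1)}=\operatorname{curl}\bigl(f^{(0)}-A[u^{(0)}]+\nu\Delta u^{(0)}\bigr).
$$
When this value is nonzero, comparison fixes the sign. ∎

### A.3 Proof of Theorem 3

We recover the frequencies above $M$ by applying Theorem 1 after a complex translation. The remaining frequencies solve a linear system, whose conditioning is controlled by the following lemma. Throughout, $C$ denotes an absolute constant that may change between lines.

Let $\mathcal S$ be the union of those integer intervals $I_b=\{4Mb+1,\ldots,4Mb+M\}$, $b\in\mathbb Z$, that lie in $[-N/2,N/2]$. Let $\mathcal L=\{l\in\mathbb Z^2:1\le l_1\le M,\ |l_2|\le M\}$. For $\phi\in\mathbb C^{\mathcal L}$ and $n=(N+j,s)$, with $1\le j\le M$ and $s\in\mathcal S$, define
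$$
(T\phi)_n=\sum_{l\in\mathcal L,\ l_1\ge j}(n\times l)^2\,\xi_{n-l}\,\phi_l.
$$

**Lemma 1.** *If $c$ in Theorem 3 is sufficiently small, then with probability at least $1-\delta/8$ we have $\|T\phi\|_2^2\ge\|\phi\|_2^2/(2M)$ for every $\phi\in\mathbb C^{\mathcal L}$.*

See Appendix A.3.1 for the proof.

*Proof of Theorem 3.* Let $\mathcal E$ be the event that $\max_k|\xi_k|\le\Lambda$ and $|\xi_{(N,N)}|\ge\delta/4$. Its complement has probability at most $(2N+1)^2e^{-\Lambda^2}+\delta^2/16\le\delta/4$. On $\mathcal E$, we have $\|\psi\|\le\Lambda$. Set
$$
\tau=\frac{\log(1/\varepsilon)}N,\qquad \Gamma=\Lambda e^\tau,\qquad \eta=\varepsilon^{M/(2N)}=e^{-M\tau/2}.
$$
We may assume $\eta\le\Lambda^{-C_0}$ for a sufficiently large absolute $C_0$, since otherwise returning zero satisfies (4) on $\mathcal E$. Because $M$ exceeds a large absolute constant, each exponent $C$ below satisfies
$$
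\Gamma^C\varepsilon\le\Gamma^Ce^{-M\tau}\le\Lambda^C\eta. \tag{7}
$$
These quantities can therefore be made smaller than any fixed negative power of $\Lambda$.

**Complex translation.** The linear terms in (1) have bandwidth $N$, and $f$ has bandwidth $2N$. A discrete Fourier transform of the samples thus gives vectors $y_n$ within $\varepsilon$ of $\widehat{A[u]}_n$, for $N<|n|_\infty\le2N$. Define
$$
\Psi=\sum_{k_1\ge1}e^{\tau(k_1-N)}\widehat\psi_ke^{ik\cdot x},\qquad U=\nabla^\perp\Psi,\qquad \widetilde A=\sum_{n_1>N}e^{\tau(n_1-2N)}y_ne^{in\cdot x}.
$$
If $k+l=n$ and $n_1>N$, then $k_1,l_1\ge1$. For such $n$, the coefficient of $A[U]$ is therefore $e^{\tau(n_1-2N)}\widehat{A[u]}_n$. For $n_1\le N$, the weight $e^{\tau(n_1-2N)}$ is at most $\varepsilon$. Consequently, on $\mathcal E$,
$$
\|\widetilde A-A[U]\|_{C^4}\le\Lambda^C\varepsilon,\qquad \|\Psi\|_{C^6}\le\Lambda^C. \tag{8}
$$

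**Evaluation points.** Let $P$ be a multiple of $2N+1$. Let $\mathcal X$ consist of the points of the grid of mesh $2\pi/P$ that lie on the line $x_1=0$ or on a line $x_2\in\frac{2\pi}{2N+1}\mathbb Z$. This set is connected by nearest-neighbor steps. It has at most $(2N+2)P$ points and contains the uniform $(2N+1)\times(2N+1)$ grid.

Let $L=\Lambda^C$ bound the Lipschitz constant of $U_2$ on $\mathcal E$, and put $h=20\pi L/P$. Neighboring values of $U_2$ then differ by at most $h/10$. Conditioning on all Gaussians except $\xi_{(N,0)}$ gives $\mathbb P(|U_2(x)|<h)\le h^2/\sigma^2$. A union bound over $\mathcal X$ costs at most $CNL^2/(P\sigma^2)$. We can thus choose $P\le\Lambda^C$ so that, except with probability $\delta/8$,
$$
|U_2(x)|\ge h\ge\Lambda^{-C}\qquad(x\in\mathcal X). \tag{9}
$$

**Nondegeneracy.** Fix $x$, and let $J\in\mathbb C^{15}$ list the derivatives of $\Psi$ at $x$ of order at most four. Condition on all Gaussians except the fifteen with $k=(N-a,b)$, where $a,b\ge0$ and $a+b\le4$.

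Polynomial interpolation of total degree four on this triangular grid is unique. The integer matrix $(k^\alpha)_{|\alpha|\le4}$ therefore has determinant of modulus at least one. Each of the fifteen Gaussians enters $\Psi$ with weight at least $\sigma e^{-4\tau}$. Hence the conditional density of $J$ is at most $\Gamma^C$. On $\mathcal E$, we also have $|J|\le\Lambda^C$.

By Carbery and Wright (2001), a nonzero real polynomial $\pi$ of degree $d$ satisfies $\operatorname{vol}\{|z|\le1:|\pi(z)|\le t\}\le C_\pi t^{1/d}$. Applying this to $\operatorname{Re}W$ on $\mathbb R^{30}$ and using homogeneity gives
$$
\mathbb P\bigl(\mathcal E\cap\{|W[U](x)|\le t\}\bigr)\le\Gamma^Ct^{1/9}.
$$
After excluding a further event of probability $\delta/8$, we have $|W[U]|\ge\Gamma^{-C}$ throughout $\mathcal X$.

**High frequencies.** By (3) and (8), the inverse of $\mathsf Q[A[U]]$ has norm at most $\Gamma^C$ on $\mathcal X$. Replacing $A[U]$ by $\widetilde A$ changes $\mathsf Q$ and $\mathsf r$ by at most $\Lambda^C\varepsilon$. In view of (7), $\mathsf Q[\widetilde A]$ is invertible, and the third component of $\mathsf Q[\widetilde A]^{-1}\mathsf r[\widetilde A]$ is within $\Gamma^C\varepsilon$ of $U_2^2$.

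By (9), one square root of this component is within $\Gamma^C\varepsilon/h\le h/10$ of $U_2$. At neighboring points these roots differ by at most $3h/10$, whereas opposite choices differ by more than $h$. We choose a root at one point and always move to the nearer root. This recovers $U_2$ on $\mathcal X$, up to one global sign, with error $\Gamma^C\varepsilon$.

The Fourier coefficients of $U_2$ are $-ik_1e^{\tau(k_1-N)}\widehat\psi_k$. A discrete Fourier transform therefore gives every $\widehat\psi_k$ with $k_1>M$, up to that sign, with error
$$
e^{\tau(N-M)}\Gamma^C\varepsilon=\Gamma^Ce^{-M\tau}\le\Lambda^C\eta.
$$
We repeat the argument with the coordinates exchanged. The two signs can be matched at $k=(N,N)$, where $|\widehat\psi_k|\ge\sigma\delta/4$. Complex conjugation then supplies all coefficients with $|k|_\infty>M$, with one common sign.

**Low frequencies.** The identity $\operatorname{div}A[u]=-2\det\nabla^2\psi$ reads
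$$
-in\cdot\widehat{A[u]}_n=\sum_{k+l=n}(k\times l)^2\widehat\psi_k\widehat\psi_l. \tag{10}
$$
Take a row index $n=(N+j,s)$ of $T$. The terms with $|k|_\infty,|l|_\infty>M$ are known to within $\Lambda^C\eta$. If $|l|_\infty\le M$, then $k_1>N-M\ge\max\{M,N-w\}$. Hence $\widehat\psi_k=\sigma\xi_k$ when $l_1\ge j$, and $\widehat\psi_k=0$ otherwise.

The remaining terms of (10) thus sum to $2\sigma(T\phi)_n$, where $\phi=(\widehat\psi_l)_{l\in\mathcal L}$. We know the matrix $2\sigma T$ to within $\Lambda^C\eta$, up to the common sign. By Lemma 1, its least singular value is at least $\Lambda^{-C}$. Least squares therefore recovers $\phi$, with that same sign, to within $\Lambda^C\eta$. Exchanging coordinates and conjugating covers all other nonzero frequencies.

The total failure probability is at most $\delta/4+2\cdot3\delta/8=\delta$. Every step uses at most $\Lambda^C$ operations. ∎

#### A.3.1 Proof of Lemma 1

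For small $c$, we have $M\le N/16$ and $N\ge32$, so $|\mathcal S|\ge N/8$. Always $|n\times l|\le2N|l|_\infty$.

For fixed $j$ and $l$, at least $N/16$ values of $s\in\mathcal S$ satisfy $|n\times l|\ge N|l|_\infty/64$. Indeed, $n\times l=(N+j)l_2-sl_1$. If $|l_2|\ge l_1$, every $s$ qualifies. Otherwise $|n\times l|=l_1|s-s_0|$ for some real $s_0$, and at most $N/32+1$ values fail.

We now rescale rows and columns. Set
$$
\omega_l=\sum_{s\in\mathcal S}\sum_{j\le l_1}j\,(n\times l)^4,\qquad a_{nl}=\mathbf 1_{\{j\le l_1\}}\frac{\sqrt j\,(n\times l)^2}{\sqrt{\omega_l}}.
$$
The preceding bounds give $\omega_l\ge Nl_1^2(N|l|_\infty)^4/C$, and hence $a_{nl}^2\le Cj/(Nl_1^2)$. Summing over $j\le l_1$ or over $l_1\ge j$ yields
$$
\sum_na_{nl}^2=1,\qquad \sum_{n:\,s\in I_b}a_{nl}^2\le\frac{CM}N,\qquad \sum_la_{nl}^2\le\frac{CM}N. \tag{11}
$$

Let $Z_b$ be the matrix $(a_{nl}\xi_{n-l})$ restricted to rows with $s\in I_b$, and put $X_b=Z_b^*Z_b$. It involves only those $\xi_k$ with $k_1\ge1$ and $k_2\in I_b+[-M,M]$. These sets are disjoint, so the $X_b$ are independent. By (11), $\sum_b\mathbb EX_b=I$.

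Write $Z_b=\sum_k\xi_kE_k$. Each $E_k$ has at most one nonzero entry in each row and column. Thus $\mathbb EX_b=\sum_kE_k^*E_k$ and $\sum_kE_kE_k^*$ are diagonal, and (11) bounds both norms by $CM/N$. The fourth-moment formula for complex Gaussians gives
$$
\mathbb EX_b^2=(\mathbb EX_b)^2+\sum_kE_k^*\Bigl(\sum_{k'}E_{k'}E_{k'}^*\Bigr)E_k\preceq\kappa\,\mathbb EX_b,\qquad \kappa=\frac{CM}N.
$$
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, it follows that for $\theta>0$,
$$
\mathbb Ee^{-\theta X_b}\preceq\exp\bigl(-(\theta-\kappa\theta^2/2)\,\mathbb EX_b\bigr).
$$

For independent Hermitian matrices $Y_b$ and $\theta>0$, Tropp (2012, Theorem 3.6) proves
$$
\mathbb P\Bigl(\lambda_{\max}\Bigl(\sum_bY_b\Bigr)\ge t\Bigr)\le e^{-\theta t}\operatorname{tr}\exp\Bigl(\sum_b\log\mathbb Ee^{\theta Y_b}\Bigr).
$$
Take $Y_b=-X_b$, $t=-1/2$ and $\theta=1/(2\kappa)$. Monotonicity of the matrix logarithm and of the trace exponential gives
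$$
\mathbb P\Bigl(\lambda_{\min}\Bigl(\sum_bX_b\Bigr)\le\tfrac12\Bigr)\le|\mathcal L|\,e^{-1/(8\kappa)}\le\frac\delta8.
$$
The last inequality uses $M\le cN/\log(N/\delta)$ with $c$ small. Outside this event,
$$
M\|T\phi\|_2^2\ge\sum_nj\,|(T\phi)_n|^2\ge\tfrac12\sum_l\omega_l|\phi_l|^2\ge\tfrac12\|\phi\|_2^2,
$$
because each $\omega_l$ is a positive integer. ∎

### A.4 Proof of Theorem 4

The main step is to recover the outermost row of coefficients. For $c=(c_0,\ldots,c_K)\in\mathbb C^{K+1}$, define
$$
d_n(c)=\sum_{i<j,\ i+j=n}(j-i)^2c_ic_j.
$$

**Lemma 2.** *Let $K\ge4$, and let $c_0,\ldots,c_K$ be algebraically independent over $\mathbb Q$. If $d_n(\widetilde c)=d_n(c)$ for all $n\ne K$, then $\widetilde c=\pm c$. These two solutions can be computed from the data in $K^{O(1)}$ operations.*

See Appendix A.4.1 for the proof.

*Proof of Theorem 4.* Since $\operatorname{curl}A[u]=-u\cdot\nabla\Delta\psi$, its coefficient at $n$ is
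$$
\tfrac12\sum_{k+l=n}\beta(k,l)\widehat\psi_k\widehat\psi_l,\qquad \beta(k,l)=(k\times l)(|l|^2-|k|^2).
$$
Put $K=2N$ and $c_i=\widehat\psi_{(N,N-i)}$. We have $\beta((N,s),(N,t))=N(t-s)^2(t+s)$. The coefficient at $(2N,2N-n)$ is therefore $N(K-n)d_n(c)$, and Lemma 2 gives $\pm c$. The data are invariant under $\psi\mapsto-\psi$, so we may fix the positive sign.

We next recover the rows $k_1=j$ in the order $j=N-1,\ldots,1$. In the coefficients with $n_1=N+j$, every term is already known except
$$
\sum_{s+t=n_2}\beta((N,s),(j,t))\,\widehat\psi_{(N,s)}\widehat\psi_{(j,t)}.
$$
This is a linear map of row $j$, and its maximal minors are integer polynomials in $c$. By algebraic independence, it suffices to prove injectivity for one choice of $c$.

Take $c_0=c_K=1$, with all other entries zero. For $|t|\le N$, the factor
$$
\beta((N,\pm N),(j,t))=N(t\mp j)(j^2+t^2-2N^2)
$$
vanishes only at $t=\pm j$. If $t>-N$, the output at $n_2=t+N$ involves only $\widehat\psi_{(j,t)}$. If $t<N$, the same holds at $n_2=t-N$. The first output has a nonzero factor for $-N<t\le0$ and for $t=N$. The second has one for $0<t<N$ and for $t=-N$. This proves injectivity.

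It remains to recover row zero. Consider $n=(N,N+t)$ in the order $t=N,\ldots,1$. The only new unknown is $\widehat\psi_{(0,t)}$, and its coefficient is $Nt(t^2-2N^2)c_0\ne0$. Complex conjugation gives the remaining frequencies.

All the data used satisfy $|n|_\infty>N$. Every step after Lemma 2 solves an injective linear system of size $O(N)$, which proves both uniqueness and the operation count. ∎

#### A.4.1 Proof of Lemma 2

Write $d_n=d_n(c)$ and $\mathbb F=\mathbb Q(c_0,\ldots,c_{K-1})$. Since $d_1=c_0c_1\ne0$, we may set $z=1/\widetilde c_0$. The equations with $1\le n\le K-1$ give $\widetilde c_n=P_n(z)$, where
$$
P_n(z)=\frac z{n^2}\Bigl(d_n-\sum_{0<i<j,\ i+j=n}(j-i)^2P_i(z)P_j(z)\Bigr). \tag{12}
$$
By induction, $P_n\in\mathbb F[z]$ has degree at most $2n-1$, no constant term, and linear coefficient $d_n/n^2$.

The last three data are
$$
d_{2K-1}=c_{K-1}c_K,\qquad d_{2K-2}=4c_{K-2}c_K,\qquad d_{2K-3}=9c_{K-3}c_K+c_{K-2}c_{K-1}.
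$$
The first two imply that, for some $\rho\ne0$,
$$
\widetilde c_{K-1}=\rho c_{K-1},\qquad \widetilde c_{K-2}=\rho c_{K-2},\qquad \widetilde c_K=c_K/\rho.
$$
Thus $z$ is a root of $c_{K-2}P_{K-1}-c_{K-1}P_{K-2}\in\mathbb F[z]$. This polynomial is nonzero. Its linear coefficient contains the monomial $c_1c_{K-2}^2$, which cannot cancel against a multiple of $c_{K-1}$. Hence $z$, $\rho$ and $\widetilde c_0,\ldots,\widetilde c_{K-1}$ are algebraic over $\mathbb F$.

The equation for $d_{2K-3}$ now reads
$$
9\bigl(\widetilde c_{K-3}/\rho-c_{K-3}\bigr)c_K+(\rho^2-1)c_{K-2}c_{K-1}=0.
$$
Since $c_K$ is transcendental over $\mathbb F$, we obtain $\rho^2=1$, so $\widetilde c_K=\pm c_K$. The recursion (12) with indices reversed uses only $d_{2K-1},\ldots,d_{K+1}$. It gives $\widetilde c_i=\pm c_i$ for all $i\ge1$, with the same sign. The equation for $d_1$ then gives $\widetilde c_0=\pm c_0$.

To compute the solutions, form the polynomials (12) from the data and substitute
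$$
\widetilde c_0=1/z,\qquad \widetilde c_n=P_n(z)\quad(1\le n<K),\qquad \widetilde c_K=d_{2K-1}/P_{K-1}(z)
$$
into the equations with $n>K$. Clearing denominators gives $O(K)$ polynomials of degree $O(K)$. By uniqueness, their common roots with $zP_{K-1}(z)\ne0$ are exactly $\pm1/c_0$.

We take their greatest common divisor, make it squarefree, and remove the factors it shares with $zP_{K-1}$. Euclid's algorithm does this in polynomially many operations and leaves $z^2-c_0^{-2}$. One square root completes the computation. ∎
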